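# Universal Projective Equivariant Networks via Scans along Lines and Pencils

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing projective equivariant networks either sample a non-compact group or divide by differential expressions that can vanish. We show that neither is necessary. Our networks store features on incident point–line pairs. They use pointwise ReLU layers and one gated max–min recurrence, which runs along each line and around each point. They are exactly equivariant under the full projective group, are globally Lipschitz, and accept any number of channels, including one. These layers see only the order of points on lines and of lines through points. Nevertheless, we prove that they determine a nonconstant continuous image up to a projective transformation **if and only if** the image does not consist of nested convex rings. Outside this nowhere dense family, the networks approximate every continuous projective equivariant operator on scalar fields, uniformly on compact sets and all their projective transforms. The main ingredient is a rigidity theorem that extends the fundamental theorem of projective geometry from maps to order-preserving relations.

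## 1 Introduction

An equivariant architecture should respect its symmetry exactly, respond stably to perturbations, and be able to express the tasks that share the symmetry. For compact groups and Euclidean motions, group convolutions [Cohen and Welling, 2016] and universality theorems [Yarotsky, 2022] address these requirements. Much less is known for the projective group, which relates the views of a planar scene.

Two constructions are available. MacDonald et al. [2022] convolve over the group by sampling it, at a memory cost exponential in the depth. Li et al. [2025] avoid sampling with PDINet, which is built from a complete set of second-order differential invariants of multi-channel images. These invariants are quotients, and they are undefined on grayscale images and in flat regions. In the implementation, a constant is added to their denominators, after which the transformation weights no longer cancel. No better choice of differential invariants can remove the singularities (Proposition 2). We know of no universality theorem for either construction.

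The underlying recognition problem is also unsettled. Differential invariants [Olver, 2023] describe smooth images near nondegenerate points. Weighted moments [Li et al., 2018, Bedratyuk, 2026b] give large families of global invariants, but Bedratyuk [2026a] lists a complete characterization of the projective invariants of images as open. Completeness can be obtained by optimizing over all transformations [Frosini and Jabłoński, 2016], but this requires a search over the group.

In this work, we build layers from incidence and order alone. It is easy to see that such layers are equivariant, and one might expect them to be too weak. They cannot measure a length or a cross-ratio, and they cannot check that a path closes up. Even message passing with exact distances fails to distinguish some Euclidean point clouds [Pozdnyakov and Ceriotti, 2022]. We show that on the projective plane there is just one obstruction.

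The paper contributes the following.

- We define **scan networks**, which are exactly projective equivariant and globally Lipschitz. They use no derivatives, divisions or search over the group (Theorem 4).
- We determine exactly which continuous images they identify up to a projective transformation. No smoothness or genericity is assumed (Theorems 7 and 8).
- We deduce universality and an explicit complete system of Lipschitz invariants on the complement of the exceptional family (Theorem 9 and Corollary 10).
- We bound the cost and the equivariance error of the discretized networks (Proposition 11).

## 2 Method

### 2.1 Basic concepts and notations

Let $P$ be the real projective plane and $G=\mathrm{SL}(3,\mathbb R)$ its projective group. An **image** is a continuous map $u:P\to\mathbb R^n$, where $n\ge1$, and $\|u\|$ is its supremum norm. This includes every continuous planar picture with a constant background outside a bounded set. The group acts by $(g\cdot u)(p)=u(g^{-1}p)$. We freely lift images and sets to the unit sphere $\mathbb S$, where lines become great circles.

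**Definition 1** *Two pairs $(u,p)$ and $(v,p')$ are **projectively equivalent** if $(v,p')=(g\cdot u,gp)$ for some $g\in G$. An operator $\Psi$ is **equivariant** if $\Psi(u)(p)=\Psi(v)(p')$ for all such pairs.*

The following elementary observation explains why we leave differential invariants.

**Proposition 2** *A projective differential invariant of finite order that is continuous on the whole jet space depends only on the value $u(p)$.*

*Proof.* Translate $p$ to the origin. A dilation multiplies the derivatives of order $j$ by $\lambda^j$ and does not change the invariant. Let $\lambda\to0$. $\square$

### 2.2 Projective transformation of flags

A **flag** is a positively oriented orthonormal frame $\varphi=(x,e,\nu)$, viewed as a matrix with these columns. It records a point $x=x(\varphi)\in\mathbb S$ and the line through $x$ with direction $e$. The side of this line containing $\nu$ is its *left* side. Let $\mathcal F$ be the compact three-dimensional space of flags. We can move the point along the line, or turn the line about the point:

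$$\varphi a(t)=(x\cos t+e\sin t,\;-x\sin t+e\cos t,\;\nu),\tag{1}$$

$$\varphi b(t)=(x,\;e\cos t+\nu\sin t,\;-e\sin t+\nu\cos t).\tag{2}$$

The orbits of these motions are the **$a$-circles** (oriented lines) and the **$b$-circles** (pencils).

The group acts on flags by Gram–Schmidt orthonormalization. That is, $g\varphi=(g\cdot\varphi)R$, where $R$ is upper triangular with positive diagonal. For $c\in\{a,b\}$, orthonormalizing $Rc(t)$ involves only one $2\times2$ diagonal block. Hence

$$g\cdot(\varphi c(t))=(g\cdot\varphi)\,c(t'),\tag{3}$$

where $t\mapsto t'$ is an increasing homeomorphism of $[0,2\pi]$.

### 2.3 Projective equivariant scan networks

For continuous functions $h,k$ on $\mathcal F$ and $c\in\{a,b\}$, define

$$\operatorname{Scan}_c(h,k)(\varphi)=\max_{0\le t\le2\pi}\ \min\Big\{k(\varphi c(t)),\ \min_{0\le s\le t}h(\varphi c(s))\Big\}.\tag{4}$$

Thus the signal $k$ is carried along a circle as far as the gate $h$ permits. On a single circle, this is a directed form of morphological reconstruction [Vincent, 1993].

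**Definition 3** *The **features** are the smallest family of maps $(u,\varphi)\mapsto h_u(\varphi)\in\mathbb R$ that contains the constants and the channels of $u(x(\varphi))$, and is closed under linear combinations, ReLU and the two scans. A **scan network** is an operator*

$$\Psi(u)(p)=\max\{h_u(\varphi):x(\varphi)\text{ lies over }p\},\tag{5}$$

*where $h$ is a feature. The coefficients of the linear combinations are its weights.*

Several output channels are obtained by running networks in parallel.

**Theorem 4** *For every feature $h$, the function $h_u$ is continuous, and*

$$h_{g\cdot u}(g\cdot\varphi)=h_u(\varphi),\qquad\|h_u-h_v\|\le L\|u-v\|,$$

*where $L$ depends only on the network. Hence every scan network is equivariant and globally Lipschitz.*

*Proof.* Use induction on the construction. Formula (4) preserves continuity and is 1-Lipschitz in $(h,k)$ for the supremum norm. It is unchanged by the reparametrization in (3). $\square$

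### 2.4 Completeness of scan features

**Definition 5** *An image is **concentric** if $u=\gamma\circ f$, where $\gamma:[0,1]\to\mathbb R^n$ is continuous, $f:P\to[0,1]$ is continuous and onto, and each set $\{f\le t\}$ with $t<1$ is a compact convex subset of an affine chart.*

Examples are constant images, radial images and a single bump with convex contours.

**Proposition 6** *Concentric images are nowhere dense. A $C^1$ image is not concentric if the Jacobian $u^{[i]}_xu^{[j]}_y-u^{[j]}_xu^{[i]}_y$ of two of its channels is nonzero at some point.*

In particular, a smooth image is not concentric if the fundamental invariants of Li et al. [2025] are defined at even one point.

Our main result is the following.

**Theorem 7 (Rigidity)** *Let $u$ be an image that is not concentric, and let $v$ be any image. If two flags satisfy $h_u(\varphi)=h_v(\psi)$ for every feature $h$, then $(u,x(\varphi))$ and $(v,x(\psi))$ are projectively equivalent.*

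The proof occupies Appendices B.1–B.5. Agreement of all features is a relation between flags that can be followed monotonically along lines and pencils. Its classes could in principle be large continua. We first show that a non-concentric image has a line tangent to two suitable regions defined by its colors. Only countably many lines are indistinguishable from this line. Joins and intersections then spread countability over the whole plane. Finally, a relation with countable classes yields a map that preserves lines.

The hypothesis on $u$ cannot be weakened, apart from admitting constant images.

**Theorem 8** *If $u=\gamma\circ f$ is concentric, then $\Psi(u)(p)$ depends only on $\Psi$, $\gamma$ and $f(p)$. If $u$ is also nonconstant, some concentric image with the same $\gamma$ is not a projective transform of $u$.*

### 2.5 Universality

**Theorem 9** *Let $\mathcal K$ be a compact set of pairs $(u,p)$ in which no image is concentric. Let $\Phi:\mathcal K\to\mathbb R$ be continuous and take equal values on projectively equivalent pairs. For every $\varepsilon>0$, there is a scan network $\Psi$ such that*

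$$|\Psi(g\cdot u)(gp)-\Phi(u,p)|<\varepsilon\qquad\text{for all }(u,p)\in\mathcal K\text{ and all }g\in G.\tag{6}$$

*Proof.* Consider the compact set of pairs $(u,\varphi)$ lying over $\mathcal K$. On it, the features form a vector lattice of continuous functions that contains the constants. By Theorem 7, $\Phi$ takes equal values at any two pairs that the features do not separate. The lattice Stone–Weierstrass theorem therefore gives a feature within $\varepsilon$ of $\Phi$. The maximum in (5) preserves this bound, and Theorem 4 extends it to every $g$. $\square$

The theorem covers every continuous equivariant operator with scalar-field output. It also covers differential invariants of any order $d$, on $C^d$-compact sets of non-concentric pairs where their denominators do not vanish. For the invariants of PDINet, non-concentricity is automatic by Proposition 6. They can therefore be approximated by operators that remain Lipschitz and exactly equivariant on all images.

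**Corollary 10** *Let $u$ be nonconstant. The countably many Lipschitz invariants $\max_p\Psi(u)(p)$, where $\Psi$ has rational weights, determine $u$ among all images up to a projective transformation if and only if $u$ is not concentric.*

*Proof.* Suppose $u$ is not concentric and these invariants agree on $u$ and $v$. By continuity, they agree for all weights. Fix a flag $\varphi$. For any features $h^1,\dots,h^m$, the feature $-\sum_i|h^i-h^i_u(\varphi)|$ has maximum zero on $u$, and hence on $v$. By compactness, one flag $\psi$ satisfies $h_v(\psi)=h_u(\varphi)$ for all $h$. Now apply Theorem 7. The converse follows from Theorem 8. $\square$

## 3 Equivariance error and computational complexity

Measure the distance between two flags by the angle of the rotation relating them. For each type of circle, choose $O(\delta^{-2})$ circles and sample each at $O(\delta^{-1})$ points with spacing at most $\delta$, so that every flag is within $\delta$ of a sample. Read all features at the nearest sample. On a sampled circle, (4) is computed by the recurrence

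$$Y_j=\min\{h_j,\max\{k_j,Y_{j+1}\}\},\tag{7}$$

run backwards twice around the circle from the initial value $-\infty$. Evaluate (5) on an output grid of mesh $\delta$, using angular spacing $\delta$. Call the resulting operator $\Psi_\delta$, and let $\omega_u$ be the modulus of continuity of $u$ on $\mathbb S$.

**Proposition 11** *Each scan costs $O(\delta^{-3})$ operations. There is a constant $C$, depending only on the network, such that for all $u$ and $g$,*

$$\|\Psi_\delta(u)-\Psi(u)\|\le C\omega_u(\delta),\qquad\|\Psi_\delta(g\cdot u)-g\cdot\Psi_\delta(u)\|\le C\big(\omega_u(\delta)+\omega_{g\cdot u}(\delta)\big).$$

*Proof.* The cost follows from (7). If $R$ is a rotation by an angle at most $\delta$, Theorem 4 gives

$$|h_u(R\varphi)-h_u(\varphi)|\le L\|R^{-1}\cdot u-u\|\le L\omega_u(\delta).$$

So each sampling step adds an error $O(\omega_u(\delta))$, and all later operations are Lipschitz. This proves the first bound. The second follows from it and the exact equivariance of $\Psi$. $\square$

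For fixed width, time and memory grow at most linearly with depth.

## 4 Conclusion

Scans along lines and pencils give projective equivariant networks that are exact, stable and universal outside an explicitly described family of images. The result holds for grayscale images and requires only continuity.

Several limitations remain. We give no bound on the size of an approximating network, and we report no experiments. A layer costs $O(N^3)$ at resolution $N\times N$, compared with $O(N^2)$ for PDINet. We treat scalar fields on the whole plane, so cropping, occlusion and other feature types are not covered.

## A Related work

### A.1 Projective invariants

Bitangents are a classical source of projective frames for curves [Rothwell et al., 1995]. Here they appear only in the proof, and the network never selects a frame. The construction of a dense set from four points by joins and intersections is the classical Möbius net.

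### A.2 Equivariant networks

Aggregation along lines appears in the trace transform [Kadyrov and Petrou, 2001] and in Hough layers [Lin et al., 2020]. Smets et al. [2023] use morphological layers on positions and orientations for Euclidean equivariance.

Formula (4) is also the quantitative "until" of temporal logic [Fainekos and Pappas, 2009]. The matchings below are a continuous form of stuttering equivalence [Browne et al., 1988]. Analyzing a network through the relation it cannot refine is standard for graphs [Grohe, 2021]. Our contribution is to determine this relation on the projective plane.

## B Detailed proofs

We use three classical facts. A continuum is a nonempty compact connected set.

- **(F1)** Every sequence of continua in $\mathbb S$ has a subsequence converging to a continuum in the Hausdorff metric. Length, meaning one-dimensional Hausdorff measure, is lower semicontinuous under this convergence [Falconer, 1985, Chapter 3].
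- **(F2)** Two disjoint continua in $\mathbb S$ are separated by a polygonal Jordan curve. A continuum of finite length is locally connected. A locally connected continuum that separates two points of $\mathbb S$ contains a Jordan curve that separates them [Kuratowski, 1968, §61].
- **(F3)** A continuous injection from a connected open subset of $P$ into $P$ that takes collinear points to collinear points is the restriction of an element of $G$ [Shiffman, 1995].

### B.1 Matchings

Fix images $u$ and $v$, defined on separate copies $\mathbb S_u,\mathbb S_v$ of the sphere. On $\mathcal F_u\sqcup\mathcal F_v$, write $\varphi\sim\psi$ if all features agree at the two flags. Let $q$ be the quotient map onto the space $Z$ of classes. This space is compact and metrizable, and we fix a metric $d$ on it.

By the lattice Stone–Weierstrass theorem, the features are dense in $C(Z)$. Since scans are Lipschitz, they map pairs of functions in $C(Z)$ into $C(Z)$.

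The **trace** of an arc or circle is its image under $q$. A circle is *nonconstant* if its trace is not a point. A **plateau** is a nondegenerate arc of a circle on which $q$ is constant.

A **matching** from $\varphi$ to $\psi$ along $c\in\{a,b\}$ over $[0,T]$ is a pair of continuous nondecreasing functions $\sigma,\tau$ on $[0,1]$ such that

$$\sigma(0)=\tau(0)=0,\qquad\sigma(1)=T,\qquad\varphi c(\sigma(r))\sim\psi c(\tau(r))\ \text{ for all }r.$$

We say that $\sigma(r)$ is *matched to* $\tau(r)$.

**Lemma 12** *Fix $c$ and $T$.*

1. *Suppose $\varphi_j\to\varphi$, $\psi_j\to\psi$, and the circle of $\psi$ is nonconstant. After reparametrization, any sequence of matchings from $\varphi_j$ to $\psi_j$ has a subsequence converging uniformly to a matching from $\varphi$ to $\psi$.*
2. *If $\varphi\sim\psi$, a matching exists. In particular, two circles of the same type have equal or disjoint traces.*
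3. *The trace of an arc with equivalent endpoints is a point or the trace of the whole circle. Hence a class meets a nonconstant circle in finitely many points and plateaus.*
4. *If matchings from $\varphi$ to $\psi$ match $t$ to both $t'$ and $t''$, then $q(\psi c(\cdot))$ is constant between $t'$ and $t''$.*

*Proof.* (1) For large $j$, the traces of the circles of $\psi_j$ have diameters bounded below. By uniform continuity of $q$, each full turn of $\tau_j$ forces $\sigma_j$ to advance by a fixed positive amount. Thus $\tau_j(1)$ is bounded. Parametrize proportionally to $\sigma_j+\tau_j$ and apply Arzelà–Ascoli. The same argument applies to approximate matchings whose error in $Z$ tends to zero.

(2) Given $\varepsilon>0$, choose $0=t_0<\dots<t_m=T$, with steps less than $2\pi$, such that $q(\varphi c(t))$ is within $\varepsilon$ of $z_i=q(\varphi c(t_i))$ on $[t_i,t_{i+1}]$. Define nonpositive functions in $C(Z)$ by

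$$h_i=-\max\{d(\cdot,z_i)-\varepsilon,0\},\qquad k_m=h_m,\qquad k_i=\operatorname{Scan}_c(h_i,k_{i+1}).$$

Then $k_0(\varphi)=0$, so $k_0(\psi)=0$. Unwinding the maxima gives $0=t_0'\le\dots\le t_m'$ such that $q(\psi c(t))$ is within $\varepsilon$ of $z_i$ on $[t_i',t_{i+1}']$. Linear interpolation of the pairs $(t_i,t_i')$ is an approximate matching with error at most $2\varepsilon$.

Let $\varepsilon\to0$. If the circle of $\psi$ is nonconstant, use (1). Otherwise $q$ is constant on $\varphi c([0,T])$, and we take $\tau=0$.

(3) Suppose $\varphi\sim\varphi c(s_1)$ and the trace $E$ of $\varphi c([0,s_1])$ is not a point. Put $s_0=0$. By (2), we can successively match $[s_{j-1},s_j]$ to an interval $[s_j,s_{j+1}]$ of the same circle. All these intervals have trace $E$, so their lengths are bounded below. They therefore cover $[0,\infty)$, and $E$ is the whole trace. Consequently, sufficiently close equivalent flags on a nonconstant circle are joined by a plateau. This gives the finiteness statement.

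(4) Truncate the two matchings $(\sigma,\tau)$ and $(\tilde\sigma,\tilde\tau)$ so that they end at $(t,t')$ and $(t,t'')$. The compact set $\{(r,\tilde r):\sigma(r)=\tilde\sigma(\tilde r)\}$ maps onto $[0,t]$ with connected fibers, so it is connected. On it, consider the diameter of the trace of the arc between $\psi c(\tau(r))$ and $\psi c(\tilde\tau(\tilde r))$. This function is continuous, vanishes at $(0,0)$, and takes at most two values by (3). Hence it is zero. $\square$

### B.2 Existence of a bitangent

A set $S\subset\mathbb S_u\sqcup\mathbb S_v$ is **saturated** if $\{\varphi:x(\varphi)\in S\}$ is a union of classes. An **admissible pair** consists of two closed, antipodally symmetric, saturated sets with disjoint boundaries.

A line $\ell$ **touches** a closed set $S$ along a closed arc $J\subset\ell$ of length less than $\pi$ if:

- $J$ meets $S$, but its endpoints are outside $S$;
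- in some neighborhood of $J$, the set $S$ lies on one closed side of $\ell$.

Then $J\cap S\subset\partial S$. If a closed set misses $J\cap S$, we can shrink $J$ to miss that set. In particular, a line touching a relatively open and closed part of $S$ touches $S$. A **bitangent** is a line touching both members of an admissible pair.

**Lemma 13** *If $u$ is not concentric, there is a bitangent in $\mathbb S_u$.*

*Proof.* Assume that $u$ is nonconstant and has no bitangent. We show that it is concentric.

**Step 0: thickenings.** For a color $w$, let $\rho(x)$ be the distance from $w$ to the color at $x$, on both spheres. For $t>0$, let $V_t$ be the union of the components of $\{\rho<t\}$ that meet $\{\rho=0\}$. Put $S_t=\bigcap_{s>t}V_s$.

A point is in $V_t$ exactly when a polygonal path in $\{\rho<t\}$ joins it to $\{\rho=0\}$. Such a path is a sequence of $a$-moves and $b$-moves, so $V_t$ is saturated by Lemma 12(2). Since $\overline{V_t}\subset V_s$ for $s>t$, the set $S_t$ is closed, symmetric and saturated. A point of $S_t$ with $\rho<t$ is interior, so $\partial S_t\subset\{\rho=t\}$.

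For all but countably many $t$, the following two properties hold.

- *$S_t=\overline{V_t}$.* Otherwise some member $U$ of a fixed countable base meets $S_t$ and misses $V_t$. This forces $t=\inf\{s:U\cap V_s\ne\emptyset\}$.
- *The components of $V_t$ have disjoint closures.* Their number is finite by compactness of $\{\rho=0\}$, and it is nonincreasing in $t$. Away from its jumps, they lie in distinct components of $V_s$ for some $s>t$.

Let $X\subset\mathbb S_u$ be a *level component*, that is, a component of $u^{-1}(w)$. For such $t$, its *thickening* $B_t$ is the closure of the component of $V_t$ containing $X$. It is relatively open and closed in $S_t$, and it decreases to $X$ as $t\downarrow0$.

Two thickenings with sufficiently small, different radii come from an admissible pair, whether or not their colors agree. By assumption, no line touches both.

**Step 1: at most one level component is contained in no open hemisphere.** Take distinct level components $X,X'$ and small disjoint thickenings $B=\overline O$, $B'=\overline{O'}$. Here $O\supset X$ and $O'\supset X'$ are the connected open sets from Step 0. By (F1) and (F2), there is a shortest continuum that avoids $O\cup O'$ and separates $O$ from $O'$. By (F2), we may take it to be a Jordan curve $\Gamma$. Let $D\supset O$ and $D'\supset O'$ be its two sides.

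We claim that $\overline D$ is convex near each $p\in\Gamma\setminus B'$. Choose a small disc $N$ about $p$ that misses $B'$ and does not contain $\Gamma$. Choose a smaller disc $N'$ such that any two points of $\Gamma\cap N'$ are joined by a subarc of $\Gamma$ inside $N$.

If $\overline D\cap N'$ is not convex, then $D'\cap N'$ contains an open chord with endpoints on $\Gamma$. The chord and the corresponding subarc cut off a part of $D'$ that lies in $N$, and so misses $O'$. Replacing the subarc by the chord gives a shorter separating curve. This proves the claim.

Likewise, $\overline{D'}$ is convex near each point of $\Gamma\setminus B$. Hence the closed set $\Lambda$ of points where $\Gamma$ is not locally straight lies in $B\cup B'$.

Suppose $\Lambda$ meets both $B$ and $B'$. Then some component of $\Gamma\setminus\Lambda$ has endpoints $p\in B$ and $p'\in B'$. Its closure $\Sigma$ is an arc of a line $\ell$. Let $I$ be the component of $\Sigma\cap B$ containing $p$.

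By local convexity, $\overline D$, and hence $B$, lies on one side of $\ell$ near $I$. The points of $\ell$ just beyond $p$ are outside $\overline D$, since otherwise $\Gamma$ would be straight at $p$. There are also points of $\Sigma\setminus B$ arbitrarily near the other end of $I$.

Moreover, $I$ is shorter than $\pi$. If it contained antipodal points, the symmetry of $S_t$ would force $B$ to lie within $\ell$ near them, contradicting $B=\overline O$. Thus $\ell$ touches $B$. In the same way it touches $B'$, which is a contradiction.

We may therefore assume $\Lambda\subset B$, so that $\overline D$ is locally convex everywhere. A shortest path in $\overline D$ between two points of $D$ is then a great arc that avoids $\Gamma$. Its length is at most $\pi$, since otherwise it could be shortened within $D$. So $D$ contains the minor arc between any two of its non-antipodal points. A proper open subset of the sphere with this property has no antipodal pair and spans a convex cone. Hence $D$, and with it $X$, lies in an open hemisphere.

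**Step 2: if $X$ lies in an open hemisphere, its convex hull $K$ satisfies $\partial K\subset X$.** Otherwise some $z\notin X$ is interior to an edge of $K$ whose endpoints are in $X$. Choose affine coordinates $(\xi,\eta)$ with $z=0$, with this edge on $\eta=0$, and with $K\subset\{\eta\le0\}$. Put

$$M^\pm(E,\mu)=\max\{\eta-\mu\xi:(\xi,\eta)\in E,\ \pm\xi\ge0\}.$$

For $\delta>0$, we have $M^-(X,\delta)>0\ge M^+(X,\delta)$, and the roles are reversed at $-\delta$. For small $s\ne t$, the intermediate value theorem gives $|\mu|<\delta$ with

$$M^-(B_s,\mu)=M^+(B_t,\mu)=:\beta.$$

If $\delta,s,t$ are small, then $(0,\beta)$ is close to $z$ and lies outside both thickenings. The line $\eta=\mu\xi+\beta$ then touches $B_s$ in $\xi<0$ and $B_t$ in $\xi>0$. This is a contradiction.

**Step 3: the hulls are nested in $P$.** Let $X$ and $X'\ne\pm X$ lie in open hemispheres, with hulls $K,K'$. If $K$ misses both $K'$ and $-K'$, then $K$ and $K'$ are disjoint convex sets in a common open hemisphere. So are the hulls of small thickenings. A common supporting line of these hulls touches both thickenings, which is impossible.

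We may thus assume that $K$ meets $K'$. The boundary of $K\cap K'$ is connected and lies in $\partial K\cup\partial K'$. By Step 2, this union is disjoint, so the boundary lies in one part, say $\partial K$. Then $K$ misses $\partial K'$, and $K\subset\operatorname{int}K'$.

**Step 4: construction of $f$.** Project the level components to $P$. Let $K(X)$ be the projected hull of $X$, with $K(X)=P$ for the possible exception in Step 1. By Step 3, inclusion of hulls totally orders the components.

A component larger than $X$ is connected, misses $\partial K(X)$, and has a point outside $K(X)$. It therefore misses $K(X)$. So the union of the components $\le X$ is the closed set $K(X)$, and the union of those $<X$ is the open set $K(X)\setminus X$.

The map sending a point to its component is thus continuous for the order topology. Its range is a nondegenerate, compact, connected, separable ordered space, and hence is order isomorphic to $[0,1]$. This defines $f$. Since $f$ is a quotient map and $u$ is constant on its fibers, $u=\gamma\circ f$ with $\gamma$ continuous. $\square$

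### B.3 A bitangent is determined up to countably many choices

Call a flag **rare** if its class is countable. Call a circle **rare** if only countably many circles of its type have its trace.

**Lemma 14** *An $a$-circle over a bitangent is nonconstant and rare.*

*Proof.* Let $\ell$ touch the admissible pair $S_1,S_2$ along $J_1,J_2$. Since the boundaries of $S_1$ and $S_2$ are disjoint, we can shrink the arcs so that $J_1\cap(\pm J_2)=\emptyset$.

**Step 1: the pair has countably many bitangents.** Choose a rational affine chart of $P$ in which $J_1,J_2$ are bounded and $\ell$ is not vertical. Enclose the arcs in thin rational polygons $U_1,U_2$ with disjoint horizontal projections. Then $\ell$ supports each compact set $S_i\cap U_i$, from above or from below.

Two distinct lines supporting $S_i\cap U_i$ from the same side must cross over the projection of $U_i$. They cannot do so for both values of $i$. So each of the countably many choices of chart and polygons accounts for at most four lines.

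**Step 2: detecting tangency by turning.** Say that $\varphi$ **sheds** $S$ on $[s,t]\subset[0,\infty)$ if:

- the path of points of $\varphi a([s,t])$ meets $S$, but its endpoints do not;
- the path of points of $\varphi b(\theta)a([s,t])$ misses $S$ for all small $\theta>0$.

The point of $\varphi b(\theta)a(r)$ has polar coordinates $(\theta,r)$ about $x(\varphi)$. If $\varphi$ sheds $S$, the points with $r\in[s,t]\cap\pi\mathbb Z$ do not move and so lie outside $S$. Elsewhere, the turning path sweeps out a one-sided neighborhood. Thus the line of $\varphi$ touches $S$. Conversely, suppose this line touches $S$ along an arc with $0<s<t<\pi$, with $S$ on the right. Then $\varphi$ sheds $S$.

Orient $\ell$, and let $C$ be its $a$-circle. Replacing $J_i$ by $-J_i$ if necessary, we have $S_i$ on the right along $J_i$. The two arcs lie in a common open half circle, because $J_1\cap(\pm J_2)=\emptyset$. Say $J_1$ comes first.

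Let $I\subset C$ consist of the flags over the part of $J_1$ before its first point in $S_1$. Every flag of $I$ sheds both sets. Since $S_1$ is saturated and $q$ is continuous, $q$ is not constant on $I$. Hence $q(I)$ is uncountable.

**Step 3: transfer to equivalent flags.** Let $\varphi$ shed a closed saturated set $S$ on $[s,t]$, and let $\psi\sim\varphi$. Match $s,t$ to $s',t'$ along $a$. By saturation, the path of $\psi a([s',t'])$ meets $S$ and its endpoints do not. We claim:

> $(*)$ If $\varphi_j\to\varphi$, $\psi_j\to\psi$, $\varphi_j\sim\psi_j$, and the paths of $\varphi_ja([s,t])$ miss $S$, then the paths of $\psi_ja([s',t'])$ miss $S$ for large $j$.

Indeed, a matching from $\varphi_j$ to $\psi_j$ takes $[s,t]$ to an interval $[s_j',t_j']$ on which the path of $\psi_j$ misses $S$. By Lemma 12(1), every subsequence has a further subsequence along which $s_j'\to s''$ and $t_j'\to t''$, with $s,t$ matched to $s'',t''$. By Lemma 12(4), the path of $\psi$ misses $S$ between $s'$ and $s''$, and between $t'$ and $t''$. Since $S$ is closed, the path of $\psi_j$ misses $S$ near these two intervals for large $j$. This proves $(*)$.

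Applying $(*)$ with $\psi_j=\psi=\varphi$ shows that $\varphi b(\theta)\not\sim\varphi$ for all small $\theta>0$. In particular, the $b$-circles of $\varphi$ and $\psi$ are nonconstant. If $\psi$ lies in a $b$-plateau, replace it by the forward endpoint of the maximal one, and choose $s',t'$ accordingly. This changes neither its class nor its point.

Now neither flag begins a $b$-plateau. A $b$-matching from $\psi$ to $\varphi$ therefore matches any sequence $\theta_j'\downarrow0$ to positive numbers $\theta_j\to0$. Apply $(*)$ to $\varphi b(\theta_j)$ and $\psi b(\theta_j')$. It follows that $\psi$ sheds $S$.

The replacement of $\psi$ did not depend on $S$. Hence the point of any flag equivalent to a flag of $I$ lies on a bitangent of $S_1,S_2$.

**Step 4: counting.** An $a$-circle with the same trace as $C$ contains uncountably many such flags. By Step 1, uncountably many of its points lie on a single bitangent. Its line is therefore that bitangent. So there are only countably many such circles. $\square$

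### B.4 Propagation of countability

**Lemma 15** *If $\mathcal F_u$ contains a nonconstant rare circle, then all its flags are rare. The same holds for $\mathcal F_v$.*

*Proof.* Lemma 12(2) and (3) give two facts.

(i) Both circles through a rare flag are nonconstant and rare.

(ii) Let $C$ be nonconstant and rare. The class of any flag of $C$ lies in the countably many circles with trace $q(C)$. This class is countable unless it contains a plateau of one of these circles, which happens for only countably many classes.

No plateau passes through a rare flag. So every arc about a rare flag, of either type, contains uncountably many rare flags.

Let $\mathcal P$ and $\mathcal L$ be the sets of points and lines of $P$ that carry rare flags of $\mathcal F_u$. They are nonempty by (ii). Arbitrarily near each point of $\mathcal P$ there are uncountably many rare $b$-circles, and these have uncountably many different traces. The corresponding statement holds for $\mathcal L$.

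We claim that the line joining distinct points $p,p'\in\overline{\mathcal P}$ belongs to $\overline{\mathcal L}$. Choose a rare $b$-circle $Q$ near $p$. The $b$-circles with trace $q(Q)$ lie over a countable set $E\subset\mathbb S_u\sqcup\mathbb S_v$. Choose a rare $b$-circle $Q'$ near $p'$ whose trace differs from those of all $b$-circles over $E\cup(-E)$.

An $a$-circle meeting $Q$ and $Q'$ is nonconstant. Any $a$-circle with the same trace passes through a point of $E$ and through one of countably many points outside $E\cup(-E)$. These two points determine its line. So the circle joining $Q$ and $Q'$ is rare, and its line is in $\mathcal L$ by (ii). This proves the claim.

Exchanging $a$ and $b$ shows that two distinct lines of $\overline{\mathcal L}$ meet in $\overline{\mathcal P}$. Also, $\mathcal L$ contains two distinct lines, each with infinitely many points of $\mathcal P$. So $\mathcal P$ contains four points in general position. Joins and intersections starting from these four points produce all rational points and lines in suitable coordinates. Hence $\mathcal P$ and $\mathcal L$ are dense.

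Suppose that $I$ is an $a$-plateau over a line $\ell$. Choose a rare $a$-circle $C$ whose line crosses the points of $I$ and whose trace differs from those of both $a$-circles over $\ell$. All $b$-circles meeting $I$ have the same trace. Each of them therefore meets an $a$-circle with trace $q(C)$. So countably many lines other than $\ell$ cover an arc of $\ell$, which is impossible. The dual argument excludes $b$-plateaus.

If some circle of $\mathcal F_v$ shares a trace with a circle of $\mathcal F_u$, then $q(\mathcal F_u)=q(\mathcal F_v)$. This follows from Lemma 12(2), since any two flags of one sphere are joined by $a$-moves and $b$-moves. In that case $\mathcal F_v$ also contains a nonconstant rare circle, and the same argument excludes plateaus there.

Thus (ii) has no exceptional classes. By (i) and (ii), rarity is preserved by both moves, so it spreads to all flags. $\square$

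### B.5 Proof of Theorem 7

*Proof.* We have $\varphi\sim\psi$, so $q(\mathcal F_u)=q(\mathcal F_v)$ as above. By Lemmas 13–15, all flags and circles are rare, and there are no plateaus. By Lemma 12, a time $t$ is then matched to a unique time $t'$. This time increases strictly with $t$ and depends continuously on $t$ and on the pair of equivalent flags.

For $\theta,r,\eta\ge0$, match three moves in succession:

$$\chi=\varphi\,b(\theta)a(r)b(\eta)\ \sim\ \chi'=\psi\,b(\theta')a(r')b(\eta').$$

Let $y(\theta,r)$ and $y'(\theta,r)$ be the points of $\chi$ and $\chi'$ in $P$. Both maps are continuous, and $u(y)=v(y')$. We consider them on $\Omega=(0,\infty)\times(0,\pi)$.

A line $\ell$ avoiding $x(\varphi)$ is described in polar coordinates by a continuous graph $r=r_\ell(\theta)$ in $\Omega$. Its tangent flags $\chi$ correspond to a continuous function $\eta_\ell(\theta)\in(0,\pi)$. The $a$-circles of the matched flags $\chi'$ all have the same trace, so there are only countably many of them. They also vary continuously with $\theta$, so they coincide. Thus $y'$ maps the entire graph into one line.

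On a small rectangle with $r$ near zero, both $y$ and $y'$ are injective. For $y'$, this holds because $\theta'$ increases strictly with $\theta$, while $r'\in(0,\pi)$ increases strictly with $r$. Hence $y'\circ y^{-1}$ is a continuous injection on a small disc. It preserves collinearity, by the preceding paragraph for lines avoiding $x(\varphi)$ and by construction for the others. By (F3), there is $g\in G$ with $y'=gy$ on a nonempty open set $\Omega_0\subset\Omega$.

Any point of $\Omega$ lies on the graphs of two distinct lines $\ell_1,\ell_2$ whose graphs also pass through $\Omega_0$. The map $y'$ sends these graphs into $g\ell_1$ and $g\ell_2$. So $y'=gy$ at that point as well.

It follows that $v(gp)=u(p)$ on a dense subset of $P$, and hence everywhere. Letting $r\to0$ gives $g\,x(\varphi)=x(\psi)$ in $P$. $\square$

### B.6 Proof of Theorem 8

*Proof.* Choose $o\in\mathbb S$ with $f(o)=0$. For $t<1$, let $K_t$ be the convex lift of $\{f\le t\}$ containing $o$. For a flag $\varphi=(x,e,\nu)$ with line $\ell$, put $F=f(x)$ and $m=\min_\ell f$. Define

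$$\kappa(\varphi)=\big(\epsilon_1\sqrt{1-F},\ \epsilon_2\sqrt{F-m},\ \epsilon_3\sqrt m\big)\in\mathbb S,$$

with the following signs.

- If $F<1$, then $\epsilon_1$ is determined by $\epsilon_1x\in K_F$.
- If $m<F$, the arc $\ell\cap K_m$ misses $\pm x$. We put $\epsilon_2=+1$ if it lies in the half circle ahead of $x$, and $\epsilon_2=-1$ otherwise.
- If $m>0$, then $\epsilon_3$ is the sign of $o\cdot\nu$.

Each sign is locally constant where its coordinate is nonzero, so $\kappa$ is continuous.

Along an $a$-circle with $m<1$, the point enters and leaves the nested arcs $\ell\cap K_t$, and then their antipodes. Thus $F$ runs monotonically through the four stages $1\to m\to1\to m\to1$. In these stages, $(\epsilon_1,\epsilon_2)$ equals

$$(+,+),\quad(+,-),\quad(-,-),\quad(-,+).\tag{8}$$

So $\kappa$ travels once around a circle $\kappa_3=\text{const}$, monotonically and in a fixed direction. If $m=1$, it stays at a pole of the third axis.

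Now consider a $b$-circle with $F>0$. For $t<F$, the directions whose forward half circles meet $K_t$ form an arc disjoint from its antipode. These arcs are nested and contain the direction toward $o$. Thus $m$ runs monotonically through $F\to0\to F\to0\to F$, and $(\epsilon_2,\epsilon_3)$ follows (8). So $\kappa$ travels once around a circle $\kappa_1=\text{const}$, again monotonically and in a fixed direction. If $F=0$, it stays at a pole of the first axis.

The input to the network is $\gamma(1-\kappa_1^2)$, and scans commute with monotone reparametrization. By induction, each feature of $u$ equals $H\circ\kappa$, where $H$ depends only on the feature and on $\gamma$. The output (5) is the maximum of $H$ over $\{\kappa_1^2=1-f(p)\}$. This proves the first statement.

For the second, take $f_1(z)=\min\{1,|z|_2\}$ and $f_2(z)=\min\{1,|z|_\infty\}$ in an affine chart, extended by $1$ at infinity. If $\gamma$ is nonconstant, some level component of $\gamma\circ f_1$ is a circle. Every level component of $\gamma\circ f_2$ is a point, is the boundary of a square, or has interior. So these two images are not projective transforms of each other, and at least one is not a projective transform of $u$. $\square$

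### B.7 Proof of Proposition 6

*Proof.* Call a closed disc in an affine chart a *spot* if the color of some interior point does not occur on its boundary.

Suppose $u$ is concentric, and keep the notation of B.6. For $0<t<1$, the compact set $K_t\cap\{f=t\}$ meets each half circle from $o$ to $-o$ in a nonempty connected set. It is therefore connected. The same holds for $\{f=1\}$, and $K_0$ is convex.

So every fiber of $f$ in $P$ is connected and meets every line through $o$. If a disc misses $o$, some line through $o$ misses the disc. Every fiber that meets the disc then also meets its boundary, so the disc is not a spot.

Hence an image with two disjoint spots is not concentric. Having two disjoint spots is an open condition, and it can be achieved by an arbitrarily small perturbation. Finally, a nonzero Jacobian makes $u$ injective on an open set, and every disc inside that set is a spot. $\square$
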